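\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{predictor}{Predictor}
\newcommand{\eps}{\epsilon}
\newcommand{\bw}{\mathbf{w}}

\title{\bf Faster Mode Scheduling in Smooth Switched Systems\\ by Predicting the Insertion Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many simulations it takes to compute a mode schedule whose insertion gradients are all at least $-\eps$, for a switched system with finitely many modes, bounded trajectories and an integral cost. The Armijo algorithm of Wardi and Egerstedt rests on a descent estimate that is quadratic in the optimality function, and it converges in the sense of a limit superior. We present an algorithm that uses the same information, namely exact costs and insertion gradients, but predicts most of the gradients it needs. For $C^2$ data its optimality function tends to zero along the whole sequence of iterates. If the second derivatives are $\nu$-H\"older, it needs $O(\eps^{-(2+\nu)/(1+\nu)})$ simulations up to a logarithmic factor. With a second predictor it needs $O(\eps^{-1-\delta})$ simulations for any prescribed $\delta>0$, provided that the data have bounded derivatives up to an order of about $\delta^{-2}$. The constants do not depend on the state dimension. A worst-case example of polylogarithmic dimension shows that no method using local information can lower the first exponent, or bring the second one below $1$.
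\end{abstract}

\section{Introduction}
Consider a switched system
\begin{equation}\label{sys}
\dot x=f(x,v),\qquad x(0)=x_0,
\end{equation}
whose state $x$ lies in $R^n$ and whose input $v$ is piecewise constant with values in a finite set $V$ of modes. The scheduling problem is to choose the sequence of modes and the switching times so as to minimize
\begin{equation}
J=\int_0^T L(x)\,dt .
\end{equation}

Many algorithms for this problem are driven by the \emph{insertion gradient}, the rate at which $J$ changes when a mode is inserted for a short time \cite{EWA}. Its infimum $D_\sigma\le0$ over all times and modes serves as an optimality function for a schedule $\sigma$. The method of \cite{Ax} alternates single insertions with optimization of the switching times. Other approaches use projections \cite{CM}, relaxation \cite{Vas}, trust regions \cite{HLS,Manns}, or line searches based on the maximum principle \cite{Wa}. Some of these converge along the whole sequence, under further hypotheses or for an integral measure of stationarity.

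We start from the algorithm of Wardi and Egerstedt \cite{WE}; see also \cite{WEH}. It changes the modes on a set of times whose measure is chosen by the Armijo rule. Its analysis secures a descent of order $D_\sigma^2$ when that set is large enough, and concludes that $\limsup_k D_{\sigma_k}=0$. A quadratic descent corresponds to about $\eps^{-2}$ simulations for reaching $D_\sigma\ge-\eps$.

General optimization theory suggests that gradients alone cannot do much better. The exponent $3/2$ is attained with Hessians \cite{NP}, and exponents near $1$ with derivatives of high order \cite{Bir}. In unrestricted dimension, however, deterministic gradient methods need $\Omega(\eps^{-7/4})$ evaluations when the Hessian is Lipschitz, and $\Omega(\eps^{-5/3})$ at every finite order of smoothness \cite{Zhou}. Methods that reuse finite-difference Hessians \cite{DCJ,DG,CLLZ} reach the exponent $3/2$ at the price of a factor $N^{1/2}$ or $N^{1/3}$ in dimension $N$. For a schedule, $N$ is the number of time cells, which grows polynomially in $1/\eps$.

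We show that these obstacles disappear for switched systems, because the effect of an insertion depends regularly on the time at which it is made. Call one exact solution of the state and costate equations a \emph{sweep}. Assuming that all trajectories stay in a compact convex set, we prove the following.
\begin{enumerate}
\item For $C^2$ data our algorithm satisfies $\lim_kD_{\sigma_k}=0$. If the second derivatives are $\nu$-H\"older, $0\le\nu\le1$, it reaches $D_\sigma\ge-\eps$ in $O(\eps^{-(2+\nu)/(1+\nu)})$ sweeps, with a logarithmic factor when $\nu\in\{0,1\}$. In particular the count is $O(\eps^{-3/2}\log^{3/2}(1/\eps))$ for $C^3$ data. Neither $\nu$ nor any smoothness constant has to be known (Theorem \ref{t1}).
\item For each integer $j\ge1$, a second version needs $O(\eps^{-1-2/j})$ sweeps if the data are of class $C^{(2j+1)(2j+2)}$ (Theorem \ref{t2}).
\item For data with $\nu$-H\"older derivatives of order $q\ge2$, no algorithm using local information has an exponent below $(q+\nu)/(q+\nu-1)$ uniformly in the dimension. This holds even with randomization and access to derivatives of all orders (Theorem \ref{t3}).
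\end{enumerate}
The upper bounds are independent of $n$. Hence the exponent in item 1 is optimal, and the optimal exponent tends to $1$ as the smoothness grows. To our knowledge these are the first bounds with exponent below $2$ for mode scheduling from first-order information. They count sweeps. The remaining work is arithmetic on the results of the sweeps, polynomial in $1/\eps$ and independent of $n$.

Section 2 formulates the problem and recalls the result of \cite{WE}. Section 3 presents and analyzes the algorithm, Section 4 constructs the worst-case example, and Section 5 concludes. Three sensitivity lemmas are proved in the appendix.

\section{Problem Formulation and Background Results}
Rescale time so that $T=1$. Write $V=\{1,\dots,m\}$ and $f_w=f(\cdot,w)$. A \emph{schedule} is a right-continuous function $\sigma:[0,1)\to V$ with finitely many jumps. We use the distance $d(\sigma,\tau)=\mu\{s:\sigma(s)\ne\tau(s)\}$, where $\mu$ is Lebesgue measure. Derivatives are measured in the Euclidean operator norm of multilinear maps. The next assumption has parameters $q\ge2$, $\nu\in[0,1]$ and $\Gamma\ge1$.

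\begin{assumption}\label{a1}
There is a compact convex set $X\subset R^n$ such that:
(i) the trajectory of every schedule exists on $[0,1]$ and stays in $X$;
(ii) $f_w$ and $L$ are $C^q$ near $X$, and they and their derivatives up to order $q$ are bounded by $\Gamma$ on $X$;
(iii) the derivatives of order $q$ are $\nu$-H\"older on $X$ with constant $\Gamma$.
\end{assumption}

For $\nu=0$, (iii) follows from (ii) after doubling $\Gamma$. Thus $(q,\nu)=(2,0)$ is the setting of \cite{WE}, whose proofs also use boundedness of the trajectories. Linear modes with a polynomial $L$ satisfy the assumption for every $q$. So does the double-tank system of \cite{WE}, with $X=[1,4]^2$.

In Sections 2, 3 and 6, the letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $\Gamma,q,\nu,m$ and the algorithm's parameters $j,\ell_0$. They never depend on $n$.

The costate of $\sigma$ solves
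\begin{equation}\label{cos}
\dot p=-Df_{\sigma(t)}(x)^Tp-\nabla L(x),\qquad p(1)=0 .
\end{equation}
The insertion gradient and the optimality function are
\[
D_{\sigma,s,w}=p(s)^T\big(f_w(x(s))-f_{\sigma(s)}(x(s))\big),\qquad D_\sigma=\inf_{s,w}D_{\sigma,s,w}\le0 .
\]
A \emph{sweep} of $\sigma$ solves (\ref{sys}) and (\ref{cos}), and returns $J(\sigma)$ and the numbers $D_{\sigma,s,w}$. Define $g_\sigma(s)\in R^m$ by
\[
g_\sigma(s)_w=D_{\sigma,s,w}-D_{\sigma,s,1}=p(s)^T(f_w-f_1)(x(s)).
\]
Then $D_{\sigma,s,w}=g_\sigma(s)_w-g_\sigma(s)_{\sigma(s)}$. We use the maximum norm on $R^m$. The following estimates are standard.

\begin{lemma}\label{l1}
Let $\sigma,\tau$ be schedules and $d=d(\sigma,\tau)$. Then:
(a) $|p_\sigma|\le C$, and $g_\sigma$ is $C$-Lipschitz in time;
(b) $|x_\sigma-x_\tau|+|p_\sigma-p_\tau|+|g_\sigma-g_\tau|\le Cd$ at all times;
(c) $J(\tau)-J(\sigma)=\int_0^1D_{\sigma,s,\tau(s)}\,ds+O(d^2)$.
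\end{lemma}

For $h=1/N$ put $t_a=ah$ and $I_a=[t_a,t_{a+1})$, $0\le a<N$. A \emph{grid schedule} has a constant value $\sigma_a$ on each cell $I_a$. Let $\sigma^{a,w}$ be the result of putting mode $w$ on $I_a$, and let $\rho(\sigma)=\max_{a,w}(-D_{\sigma,t_a,w})$. By Lemma \ref{l1},
\begin{equation}\label{cell}
J(\sigma^{a,w})-J(\sigma)=hD_{\sigma,t_a,w}+O(h^2),\qquad \rho(\sigma)\le|D_\sigma|\le\rho(\sigma)+Ch .
\end{equation}

We close by recalling the result to be improved, which is not used in our proofs. Let $m=2$ and $0<\alpha<\eta<1$. Proposition 2 of \cite{WE} gives $c>0$ such that flipping the mode on a finite union of intervals of measure $\lambda\le c|D_\sigma|$, contained in $\{s:\min_wD_{\sigma,s,w}\le\eta D_\sigma\}$, lowers $J$ by at least $\alpha\lambda|D_\sigma|$. Corollary 3 there deduces that $\limsup_kD_{\sigma_k}=0$, assuming that such unions can be selected for every measure up to that of the whole set. The restriction $\lambda\le c|D_\sigma|$ reflects the fact that the insertion gradient becomes outdated after a change of measure about $|D_\sigma|$. We will take longer steps by predicting how it changes.

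\section{Algorithm with Predicted Insertion Gradients}

\subsection{The algorithm and its descent property}
Fix an integer $j\ge1$. The algorithm keeps a tolerance $\eta$ and an integer $\ell$, which determines the step length and the mesh,
\[
r=2^{-\ell},\qquad h=r^j .
\]
It calls a \emph{predictor}, which returns estimates $\hat g_\tau(t_b)$ of $g_\tau(t_b)$ for grid schedules $\tau$ within distance $r$ of the current iterate $\sigma$.

\begin{algorithm}\label{alg}\ \\
{\it Step 0:} Choose $\ell=\ell_0\ge0$ and a grid schedule $\sigma$. Sweep $\sigma$ and set $\eta=1$.\\
{\it Step 1:} Reset the predictor.\\
{\it Step 2:} If $\rho(\sigma)\le\eta$, halve $\eta$, increase $\ell$ by one if now $h>\eta$, and go to Step 1.\\
{\it Step 3:} Set $\tau=\sigma$ and $\lambda=0$. While $\lambda<r$, do the following. Find $(b,w)$ maximizing $\hat g_\tau(t_b)_{\tau_b}-\hat g_\tau(t_b)_w$. If the maximum is at most $\eta/2$, leave the loop. Otherwise replace $\tau$ by $\tau^{b,w}$ and add $h$ to $\lambda$.\\
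{\it Step 4:} Sweep $\tau$. Accept it if $J(\tau)\le J(\sigma)-\eta\lambda/4$ and either $\lambda=r$ or $\rho(\tau)\le\eta$. In that case set $\sigma=\tau$ and go to Step 2. Otherwise increase $\ell$ by one and go to Step 1.
\end{algorithm}

Let $\sigma_k$ be the value of $\sigma$ at the $k$th visit to Step 2. A \emph{stage} is a maximal period with fixed $\eta$, and a \emph{run} is a maximal period with fixed $\eta$ and $\ell$. The grids are nested, and $h\le\eta$ at every visit to Step 2. We require two properties of the predictor, with parameters $\beta\in(0,j]$ and $\kappa,\beta'\ge0$.
\begin{itemize}
\item[(P1)] Every estimate satisfies $|\hat g_\tau(t_b)-g_\tau(t_b)|\le Ce(r)$, where $e(r)=r^\beta(1+\ell)^\kappa$. Note that $e(r)\ge h$.
\item[(P2)] In a run with $k$ visits to Step 3, the predictor uses at most $C(kr^{-\beta'}+r^{-1})$ sweeps.
\end{itemize}

\begin{proposition}\label{p1}
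Under (P1) there is a constant $C_1$ such that every insertion $\tau\mapsto\tau'$ in Step 3 satisfies
\begin{align}
J(\tau')-J(\tau)&\le-h\big(\max\{|D_\tau|,\eta/2\}-C_1e(r)\big),\label{des}\\
|D_{\tau'}|&\le\max\{|D_\tau|+C_1h,\ C_1e(r)\}.\label{gro}
\end{align}
Moreover, Step 4 accepts whenever $C_1e(r)\le\eta/4$.
\end{proposition}

\begin{proof}
The maximum found in Step 3 exceeds $\eta/2$. By (P1) and (\ref{cell}) it is also at least $|D_\tau|-Ce(r)$, and it differs from $-D_{\tau,t_b,w}$ by at most $Ce(r)$. Hence (\ref{cell}) gives (\ref{des}).

Outside $I_b$ the insertion changes each insertion gradient by at most $Ch$, by Lemma \ref{l1}(b). On $I_b$ the new mode minimizes $\hat g_\tau(t_b)$, so the insertion gradients of $\tau'$ there are at least $-Ce(r)$. This is (\ref{gro}).

If the loop is left early, then $\rho(\tau)\le\eta/2+C_1e(r)$, after enlarging $C_1$. When $C_1e(r)\le\eta/4$, this bound and the sum of (\ref{des}) over the insertions give the acceptance conditions.
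\end{proof}

\begin{proposition}\label{p2}
Assume (P1) and (P2), and put $\bar r(\eps)=(\eps/\log^\kappa(3/\eps))^{1/\beta}$.

(a) For each $\eps\in(0,1]$, Algorithm \ref{alg} reaches an iterate with $D_\sigma\ge-\eps$ and at most $C\bar r(\eps)^{-j}$ switches within $C\eps^{-1}\bar r(\eps)^{-1-\beta'}$ sweeps.

(b) The costs $J(\sigma_k)$ are nonincreasing, and $\lim_{k\to\infty}D_{\sigma_k}=0$.
\end{proposition}

\begin{proof}
(a) The integer $\ell$ increases only when $C_1e(r)>\eta/4$ or $h>\eta$. In both cases $2^{\beta\ell}\le C(1+\ell)^\kappa/\eta$. This gives first $\ell\le C\log(3/\eta)$ and then $1/r\le C/\bar r(\eta)$. Since $\bar r$ is increasing, the last inequality holds throughout the stage with tolerance $\eta$.

An accepted step with $\lambda=r$ lowers $J$ by at least $\eta r/4$, and $|J|\le\Gamma$. So the stage has at most $C/(\eta\bar r(\eta))$ such steps. Any other visit to Step 3 ends the run. The runs of a stage have distinct values of $\ell$, so both their number and the sum of $1/r$ over them are at most $C/\bar r(\eta)$. By (P2) the stage is finite and uses at most $C\eta^{-1}\bar r(\eta)^{-1-\beta'}$ sweeps.

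By (\ref{cell}) and $h\le\eta$, the stage ends with $|D_\sigma|\le C\eta$. Summing over $\eta=1,\frac12,\dots$, down to the first $\eta$ with $C\eta\le\eps$, gives the count. The number of switches is less than $1/h=r^{-j}$.

(b) Monotonicity is enforced in Step 4. By (a), $\eta\to0$, and therefore $r\to0$ and $e(r)\to0$. Fix $\delta>0$. Consider a stage so late that it begins with $|D_\sigma|\le\delta/2$, and that $C_1e(r)\le\delta/4$ and $C_1r\le\delta/4$ throughout it.

Suppose this stage contains an iterate with $|D_\sigma|>\delta$. List the insertions in the accepted steps of the stage that lead to this iterate, and mark the last one that starts from a schedule with $|D_\tau|\le\delta/2$. By (\ref{gro}), the marked insertion and its successors have total length at least $\delta/(2C_1)$. Discard the step containing the marked insertion, whose length is at most $r$. The successors that remain form complete accepted steps, of total length at least $\delta/(4C_1)$. By (\ref{des}) each of these insertions lowers $J$ by at least $h\delta/4$.

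Thus $J$ falls by at least $\delta^2/(16C_1)$ in this stage. Since $J$ is bounded, this can happen in only finitely many stages.
\end{proof}

\subsection{A predictor for twice-differentiable data}
The first predictor estimates the linear response of $g_\sigma$ to a change of schedule. The next lemma says that this response is regular in the time of the change. It also says that the same is true, with a small constant, of the \emph{difference} between the responses of two nearby schedules.

\begin{lemma}\label{l2}
Let Assumption \ref{a1} hold with $q=2$. Each schedule $\sigma$ has a kernel $G_\sigma(t,s,w)\in R^m$, with $G_\sigma(t,s,1)=0$, which is $C$-Lipschitz in $s$ on each of $[0,t)$ and $[t,1]$. For $\tau\ne\sigma$ and $d=d(\sigma,\tau)$,
\begin{align}
g_\tau(t)-g_\sigma(t)&=\int_0^1\big[G_\sigma(t,s,\tau(s))-G_\sigma(t,s,\sigma(s))\big]ds+O(d^{1+\nu}),\label{lin}\\
|\partial_s(G_\sigma-G_\tau)(t,s,w)|&\le C\big(d^\nu+{\bf 1}_{\{\sigma(s)\ne\tau(s)\}}\big)\quad\text{for a.e. }s.\label{mix}
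\end{align}
\end{lemma}

For a grid schedule write $G_\sigma[b,a,w]=G_\sigma(t_b,t_a,w)$. No cell contains a grid point in its interior, so (\ref{lin}) gives
\begin{equation}\label{probe}
c_\sigma[b,a,w]:=\frac{g_{\sigma^{a,w}}(t_b)-g_{\sigma^{a,1}}(t_b)}{h}=G_\sigma[b,a,w]+O(h^\nu).
\end{equation}
For a fixed cell $a$, all these entries are obtained from $m$ sweeps.

Given grid schedules $\sigma,\sigma'$ at distance $d$ and an integer $Q\ge1$, set
\[
\phi(t)=t+d^{-1}\mu\{s\le t:\sigma(s)\ne\sigma'(s)\},
\]
omitting the second term if $d=0$. Group the cells by the value of $\lfloor Q\phi(t_a)\rfloor$. There are at most $2Q$ groups, each made of consecutive cells. Given $(b,a)$, let $\hat a$ be the first cell in the group of $a$ if $a<b$, and the last one if $a\ge b$. Define the array
\[
\mathcal S_Q(\sigma,\sigma')[b,a,w]=c_\sigma[b,\hat a,w]-c_{\sigma'}[b,\hat a,w].
\]
Define $\mathcal S_Q(\sigma)[b,a,w]=c_\sigma[b,\hat a,w]$ in the same way, with $\phi(t)=t$. Each array costs at most $8mQ$ sweeps.

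The choice of $\hat a$ keeps $t_a$ and $t_{\hat a}$ in the same one of the intervals $[0,t_b)$ and $[t_b,1]$. The segment between them has length at most $1/Q$, and $\sigma\ne\sigma'$ on a part of it of measure at most $d/Q$. Lemma \ref{l2} and (\ref{probe}) therefore give, entry by entry,
\begin{equation}\label{samp}
|\mathcal S_Q(\sigma)-G_\sigma|\le C(Q^{-1}+h^\nu),\qquad
|\mathcal S_Q(\sigma,\sigma')-(G_\sigma-G_{\sigma'})|\le C(d^\nu Q^{-1}+h^\nu).
\end{equation}

We combine these arrays along the binary expansion of the step counter. The bookkeeping is that of a Fenwick tree \cite{Fen}, and the estimation of differences on nested time scales is borrowed from variance reduction \cite{ZXG}.

\begin{predictor}\label{pr1}
Take $j=2$ and $Q_i=\lceil2^i/(i+1)^2\rceil$. Let $\sigma^0,\sigma^1,\dots$ be the iterates at the visits to Step 3 in the current run. At visit $k$, set $A_k=\mathcal S_{Q_\ell}(\sigma^k)$ if $2^\ell$ divides $k$. Otherwise let $2^i$ be the largest power of two dividing $k$, and set
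\[
A_k=A_{k-2^i}+\mathcal S_{Q_i}(\sigma^k,\sigma^{k-2^i}).
\]
With $\sigma=\sigma^k$, return
\[
\hat g_\tau(t_b)=g_\sigma(t_b)+h\sum_a\big(A_k[b,a,\tau_a]-A_k[b,a,\sigma_a]\big).
\]
\end{predictor}

\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold with $q=2$. Algorithm \ref{alg} with Predictor \ref{pr1} satisfies $\lim_kD_{\sigma_k}=0$. For each $\eps\in(0,1]$ it reaches $D_\sigma\ge-\eps$ within
\[
C\,\eps^{-\frac{2+\nu}{1+\nu}}\times
\begin{cases}\log(3/\eps),&\nu=0,\\ 1,&0<\nu<1,\\ \log^{3/2}(3/\eps),&\nu=1\end{cases}
\]
sweeps.
\end{theorem}

\begin{proof}
Visit $0$ costs $O(Q_\ell)=O(1/r)$ sweeps. Among visits $1,\dots,k$, at most $k/2^i$ use $Q_i$, and $\sum_iQ_i2^{-i}\le4$. Hence (P2) holds with $\beta'=0$.

Unwinding the recursion writes $A_k$ as one array $\mathcal S_{Q_\ell}(\cdot)$ plus at most one difference array for each $i<\ell$. The corresponding true kernels telescope to $G_{\sigma^k}$. The two schedules in the difference array with index $i$ are at distance at most $2^ir$. By (\ref{samp}),
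\[
|A_k-G_{\sigma^k}|\le C\Big((\ell+1)^2r+r^\nu\sum_{i<\ell}(i+1)^22^{-i(1-\nu)}+(\ell+1)r^{2\nu}\Big)\le Cr^\nu(1+\ell)^\kappa,
\]
where $\kappa=1$ for $\nu=0$, $\kappa=0$ for $0<\nu<1$, and $\kappa=3$ for $\nu=1$.

For $d(\sigma,\tau)\le r$, replacing the integral in (\ref{lin}) by the sum over cells causes an error $O(hr)$. Consequently
\[
|\hat g_\tau(t_b)-g_\tau(t_b)|\le2r\max|A_k-G_\sigma|+Cr^{1+\nu}.
\]
This is (P1) with $\beta=1+\nu$, and Proposition \ref{p2} completes the proof.
\end{proof}

\subsection{A predictor for smoother data}
With more derivatives, $J$ is locally close to a polynomial in a short list of quantities that can be computed from the schedule alone. Put
\[
P=2j+1,\qquad k=\lceil r^{-1/P}\rceil ,
\]
and split $[0,1]$ into $k$ equal intervals $T_0,\dots,T_{k-1}$. For each word $\bw=w_1\cdots w_l$ of modes with $1\le l\le P^2$, define the iterated integral
\[
S_i^\bw(\tau)=\int_{s_1<\dots<s_l,\ s_1,\dots,s_l\in T_i}\ \prod_{a=1}^l{\bf 1}_{\{\tau(s_a)=w_a\}}\,ds_1\cdots ds_l .
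\]
These are the coefficients of the Chen--Fliess expansion \cite{Fl}. Given $\sigma$, let $\Psi(\tau)\in[-1,1]^M$ list all monomials of degree at most $P-1$ in the $O(k)$ numbers $S_i^\bw(\tau)-S_i^\bw(\sigma)$. Then
\begin{equation}\label{dim}
M\le Ck^{P-1}\le Cr^{-1+1/P}.
\end{equation}

\begin{lemma}\label{l3}
Let Assumption \ref{a1} hold with $q=P^2+P$. For every $\sigma$ there is $c\in R^M$, with entries bounded by $C$, such that $|J(\tau)-c^T\Psi(\tau)|\le Cr^P$ whenever $d(\sigma,\tau)\le2r$.
\end{lemma}

The vector $c$ is unknown. We learn as much of it as is needed, using the exchange rule for barycentric spanners of Awerbuch and Kleinberg \cite{AK}.

\begin{predictor}\label{pr2}
At each visit to Step 3, start from the basis $u_i=r^Pe_i$ of $R^M$, where $e_i$ are the unit vectors, and the values $y_i=0$. To compute an estimate $\hat J(\tau)$, write $\Psi(\tau)=\sum_i\alpha_iu_i$.
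\begin{itemize}
\item If all $|\alpha_i|\le2$, put $\hat J(\tau)=\sum_i\alpha_iy_i$.
\item Otherwise pick $i$ with $|\alpha_i|>2$, sweep $\tau$, replace $(u_i,y_i)$ by $(\Psi(\tau),J(\tau))$, and put $\hat J(\tau)=J(\tau)$.
\end{itemize}
Return $\hat g_\tau(t_b)_w=\big(\hat J(\tau^{b,w})-\hat J(\tau^{b,1})\big)/h$.
\end{predictor}

\begin{theorem}\label{t2}
Let $j\ge1$, and let Assumption \ref{a1} hold with $q=(2j+1)(2j+2)$. Algorithm \ref{alg} with Predictor \ref{pr2} satisfies $\lim_kD_{\sigma_k}=0$. For each $\eps\in(0,1]$ it reaches a schedule with $D_\sigma\ge-\eps$ and at most $C/\eps$ switches within $C\eps^{-1-2/j}$ sweeps.
\end{theorem}

\begin{proof}
All schedules at which $\hat J$ is requested lie within $r+h\le2r$ of $\sigma$. By Lemma \ref{l3}, the inequalities $|y_i-c^Tu_i|\le Cr^P$ hold initially and after every exchange. Every estimate therefore satisfies
\[
|\hat J(\tau)-J(\tau)|\le(2M+1)Cr^P\le Cr^{2j}=Ch^2 .
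\]
By (\ref{cell}), $J(\tau^{b,w})-J(\tau^{b,1})=hg_\tau(t_b)_w+O(h^2)$. So (P1) holds with $\beta=j$ and $\kappa=0$.

An exchange multiplies $|\det(u_1,\dots,u_M)|$ by $|\alpha_i|>2$. This determinant starts at $r^{PM}$, and by Hadamard's inequality it never exceeds $M^{M/2}$. One visit to Step 3 thus uses at most $M\log_2(\sqrt M\,r^{-P})$ sweeps, which is at most $C/r$ by (\ref{dim}). So (P2) holds with $\beta'=1$, and Proposition \ref{p2} applies.
\end{proof}

In particular, for linear modes with a quadratic cost, $O(\eps^{-1-\delta})$ sweeps suffice for every $\delta>0$.

\section{Worst-Case Example}
We now allow an algorithm much more information. It knows $f$. A \emph{query} either sweeps a schedule and also returns the germ of $L$ along its trajectory, or returns the germ of $L$ at a chosen point. An output that has not been swept counts as one more sweep. In this section $m=2$, and constants depend only on $q$ unless stated otherwise.

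\begin{theorem}\label{t3}
Fix $q\ge2$, $\nu\in[0,1]$ and $\delta>0$, and put $\gamma=(q+\nu)/(q+\nu-1)$. For all sufficiently small $\eps$ and every deterministic or randomized algorithm, there is a two-mode problem with the following properties. Its data are $C^\infty$, it satisfies Assumption \ref{a1} with $\Gamma=2$, and $n=O(\log^2(1/\eps))$, with a constant that may depend on $\delta$. With probability at least $1/2$, no schedule swept in the first $\eps^{-\gamma+\delta}$ queries has $D_\sigma\ge-\eps$.
\end{theorem}

For static problems in high dimension, exponents of this form go back to Carmon, Duchi, Hinder and Sidford \cite{CDHS}, and we use their idea of a chain of hidden random directions. Their example cannot be embedded here without losing the exponent, because steering $\bar n$ variables by one input costs a power of $\bar n$. Low-dimensional static examples, including recursive ones, were recently given for first-order oracles in \cite{OPW,ZLS} and for second-order oracles in \cite{SB,Ran}. We give a short recursive construction that covers every $(q,\nu)$.

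Fix integers $B\ge2$ and $U\ge1$. Choose smooth nondecreasing functions $\theta,\psi:R\to[0,1]$ such that $\theta=0$ on $(-\infty,\frac12]$, $\theta=1$ on $[\frac34,\infty)$, $\psi=0$ on $(-\infty,\frac14]$, and $\psi'\ge1$ on $[\frac12,\frac34]$. Put
\[
\Theta=1+7\max\theta',\qquad \Lambda=7+\Theta B .
\]

A \emph{lock} of depth $0$ is the pair of constants $(H,E)=(0,1)$. A lock of depth $K\ge1$ consists of $B$ \emph{keys} $v_1,\dots,v_B\in\{-1,1\}^U$ and $B$ locks $(H^i,E^i)$ of depth $K-1$. These sublocks all use the \emph{same} variables, those of levels $1,\dots,K-1$. The lock adds $B$ blocks $\xi_1,\dots,\xi_B\in[-3,3]^U$ of variables of level $K$. The \emph{score} of $v_i$ is $a_i=v_i^T\xi_i/U$. With $\theta_i=\theta(a_i)$ and $\chi_i=(1-\theta_i)\prod_{l<i}\theta_l$, define
\begin{equation}\label{lock}
H=\sum_{i=1}^B\chi_i\big[H^i-\Lambda^{K-1}(a_i+3)E^i\big]-\Theta\Lambda^{K-1}\sum_{i=1}^B\psi(a_i),\qquad E=\prod_{i=1}^B\theta_i .
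\end{equation}
Thus the key $v_i$ becomes visible once the $i$th sublock has been opened.

The lock has $\bar n=KBU$ scalar variables $\xi^1,\dots,\xi^{\bar n}$ and $Q=B+\dots+B^K$ keys. Order the keys recursively: those of the first sublock, then $v_1$, those of the second sublock, then $v_2$, and so on. Let $H_k$ be obtained from $H$ by replacing all keys after the $k$th with zero vectors.

\begin{lemma}\label{l4}
(a) We have $-\Lambda^K\le H\le0$. A partial derivative of $H$ of order between $1$ and $q+1$ is bounded by $C\Lambda^i$, where $i$ is the lowest level among the variables involved.

(b) If $E(\xi)<1$ and $c\ge0$, there are a variable $\xi^l$, of some level $i$, and a sign $v$ such that $v\xi^l<1$ and $v\,\partial_l(H-cE)(\xi)\le-\Lambda^{i-1}/U$.

(c) If the keys numbered $k,\dots,Q$ all have scores below $1/4$ at $\xi$, then $E(\xi)=0$ and $H=H_k$ near $\xi$.
\end{lemma}

\begin{proof}
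(a) By induction the brackets in (\ref{lock}) lie in $[-7\Lambda^{K-1},0]$. Since $\sum_i\chi_i\le1$, the range of $H$ follows.

The vector $(\chi_1,\dots,\chi_B,E)$ is multilinear in $(\theta_1,\dots,\theta_B)$, and it is a probability vector on $[0,1]^B$. Its derivative in $l$ distinct $\theta_i$ is a signed sum of $2^l$ such vectors. Hence $\sum_i|\partial^{\alpha}\chi_i|+|\partial^\alpha E|\le C^{|\alpha|}$ for $|\alpha|\le q+1$.

Split a multi-index as $\alpha'+\alpha''$, where $\alpha'$ is its level-$K$ part. If $\alpha''=0$, the derivative of $H$ is $O(\Lambda^{K-1})$. Otherwise it is bounded by
\[
C^{|\alpha'|}\max_i\big(\sup|\partial^{\alpha''}H^i|+6\Lambda^{K-1}\sup|\partial^{\alpha''}E^i|\big).
\]
The last term vanishes unless $\alpha''$ involves level $K-1$ only. Iterating this bound, we meet such a term at most once, and the factors $C^{|\alpha'|}$ multiply to at most $C^{q+1}$. This proves (a).

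(b) We use induction on $K$, the case $K=0$ being vacuous. Let $i$ be the first index with $\theta_i<1$. Then $a_i<3/4$, so some variable $\xi^l$ of block $i$ satisfies $v\xi^l<1$, where $v$ is the matching entry of $v_i$. For this variable $v\,\partial_l=U^{-1}\partial/\partial a_i$.

The derivative of the first sum in (\ref{lock}) with respect to $\theta_i$ is a difference of two numbers in $[-7\Lambda^{K-1},0]$. Also, $-cE$ is nonincreasing in $\theta_i$. Therefore
\[
\frac{\partial(H-cE)}{\partial a_i}\le\Lambda^{K-1}\big(7\theta'(a_i)-\chi_iE^i-\Theta\psi'(a_i)\big).
\]
If $a_i\ge1/2$, the right side is at most $-\Lambda^{K-1}$, and we are done. If $a_i<1/2$, then $\theta'(a_i)=0$, $\chi_i=1$ and $E=0$, so we are again done when $E^i=1$. In the remaining case $E^i<1$. As a function of the lower-level variables, $H-cE$ then equals $H^i-\Lambda^{K-1}(a_i+3)E^i$ plus a constant, and the induction hypothesis applies.

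(c) The last key is $v_B$, so $E(\xi)=0$. Expand the recursion (\ref{lock}) fully. A key with score $a$ enters only through $\theta(a)$, $\psi(a)$, and one term proportional to $a+3$. For the keys after the $k$th, $\theta(a)$ and $\psi(a)$ vanish near $\xi$, both in $H$ and in $H_k$.

The coefficient of the remaining term contains, as a factor, $\theta$ of the score of the preceding key. For a key $v_i$ of level at least $2$, this factor occurs in $E^i$. For a key $v_i$ of level $1$ with $i\ge2$, it occurs in $\chi_i$. For a key $v_1$ of level $1$, it occurs in $\chi_{i'}$ of the smallest enclosing lock in which the key belongs to a sublock of index $i'\ge2$. Such a lock exists for every key of this kind except the very first. So these terms also vanish near $\xi$, in both functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{The system.} Let $\Omega\ge0$ be smooth, supported in $(0,1)$, with integral $1$. Put $\varsigma=c_0\bar n^{-q-1}$, with a small constant $c_0>0$, and
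\[
\Omega_l(\omega)=\varsigma\,\Omega(2\bar n\omega-l+1),\qquad R=\int\Omega_l=\frac{\varsigma}{2\bar n}.
\]
The state is $(\omega,y)$, with $\omega$ scalar and $y=(y_1,\dots,y_{\bar n})$. It starts at $0$, the modes are $v=\pm1$, and
\[
\dot\omega=1,\qquad\dot y_l=v\,\Omega_l(\omega),\qquad L(\omega,y)=2\varsigma\,\Omega(2\omega-1)F(y).
\]
All trajectories stay in $X=[0,1]\times[-R,R]^{\bar n}$. After time $1/2$ the vector $y$ has a constant value $y^\sigma$, and $J(\sigma)=\varsigma F(y^\sigma)$.

To define $F$, put $\vartheta=q+\nu$ and $W_i=\frac R2\Lambda^{(i-K)/\vartheta}$. Write $W_{(l)}=W_i$ when $\xi^l$ has level $i$. Let $\varphi$ be smooth, odd and nondecreasing, equal to the identity on $[-2,2]$, constant on $[3,\infty)$, and bounded by $3$. Let $\pi$ be smooth, even and convex, with $\pi=0$ on $[-1,1]$ and $\pi'=1$ on $[2,\infty)$. Set
\[
F(y)=W_K^\vartheta\Lambda^{-K}H(\xi(y))+\sum_lW_{(l)}^\vartheta\,\pi(y_l/W_{(l)}),\qquad \xi^l(y)=\varphi(y_l/W_{(l)}).
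\]

\emph{Smoothness.} Note that $W_K^\vartheta\Lambda^{i-K}=W_i^\vartheta$. By Lemma \ref{l4}(a), a partial derivative of $F$ of order between $1$ and $q+1$ is bounded by $CW_i^\vartheta/\prod W_{(l)}$. Here the product runs over the variables involved, with multiplicity, and $i$ is their lowest level. So the partial derivatives of order at most $q$ are bounded by $C$.

If $|\alpha|=q$, then $|\partial_l\partial^\alpha F|\le CW_{(l)}^{\nu-1}$, and this derivative vanishes for $|y_l|\ge3W_{(l)}$. A shift of $y_l$ by $t$ thus changes $\partial^\alpha F$ by at most $CW_{(l)}^{\nu-1}\min\{|t|,6W_{(l)}\}\le C|t|^\nu$.

Passing to operator norms and summing over the coordinates costs at most a factor $\bar n^{q+1}$, and $|F|\le1+\bar n$ on $[-R,R]^{\bar n}$. The functions $\Omega_l$ have disjoint supports, and their derivatives up to order $q+1$ are at most $Cc_0$. Hence Assumption \ref{a1} holds with $\Gamma=2$ when $c_0$ is small enough.

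\emph{A closed lock excludes stationarity.} Suppose $E(\xi(y^\sigma))<1$, and take $l,i,v$ from Lemma \ref{l4}(b) with $c=0$. Then $vy^\sigma_l<W_i\le R/2$, so $v\pi'(y^\sigma_l/W_i)\le0$. Either $|y_l^\sigma|\le2W_i$, in which case $\varphi'=1$, or else $v\pi'=-1$. In both cases
\[
v\,\partial_lF(y^\sigma)\le-W_i^{\vartheta-1}/(U\Lambda).
\]
For $s\le1/2$ the $y$-part of the costate is $\varsigma\nabla F(y^\sigma)$. Integrating over the support of $\Omega_l$ gives
\[
\int D_{\sigma,s,v}\,ds=\varsigma\,(R-vy_l^\sigma)\,v\,\partial_lF(y^\sigma)\le-\frac{\varsigma RW_1^{\vartheta-1}}{2U\Lambda}.
\]
Since $U\le\bar n$ and $(\vartheta-1)/\vartheta=1/\gamma$, we obtain
\begin{equation}\label{big}
|D_\sigma|\ge C^{-1}\bar n^{-C}\Lambda^{-1-K/\gamma}.
\end{equation}

\emph{The lock stays closed.} Take $U=\lceil288\log(2Q^2)\rceil$, and draw all keys independently and uniformly. The answer to a query is determined by the germ of $F$ at one point $y$, which the algorithm can compute in advance.

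Consider an auxiliary execution in which the $k$th query is answered with $H_k$ in place of $H$. Its $k$th query point depends only on the algorithm's random seed and on the first $k-1$ keys. By Hoeffding's inequality, each of the keys $k,\dots,Q$ has score at least $1/4$ there with probability at most $\exp(-U/288)$. A union bound shows that, with probability at least $1/2$, none of these events occurs for any $k\le Q$.

In that case, by Lemma \ref{l4}(c) and induction on $k$, the auxiliary and true executions agree for $Q$ queries, and $E=0$ at every query point. Averaging over the keys yields one fixed choice of keys for which, with probability at least $1/2$, (\ref{big}) holds for every schedule swept in the first $Q\ge B^K$ queries.

\emph{Parameters.} Choose $B$ so large that $\gamma\log B/\log\Lambda>\gamma-\delta$. With $B$ fixed we have $\bar n=O(K^2)$. Take the largest $K$ for which the right side of (\ref{big}) exceeds $\eps$. Then $K=O(\log(1/\eps))$, and $\Lambda^K$ is at least $\eps^{-\gamma}$ divided by a fixed power of $\log(1/\eps)$. Hence $B^K\ge\eps^{-\gamma+\delta}$ for all small $\eps$.
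\end{proof}

\section{Conclusions}
Predicting the insertion gradient gives a descent algorithm in the schedule space whose optimality function converges to zero along the whole sequence. For data with $\nu$-H\"older second derivatives, its exponent $(2+\nu)/(1+\nu)$ is the best possible dimension-free one, even among methods that use higher derivatives. For $C^q$ data, the optimal exponent for methods using sweeps lies between $1+1/(q-1)$ and $1+O(q^{-1/2})$. Its exact value for $q+\nu>3$ remains open.

The analysis assumes exact sweeps, and the constant in Theorem \ref{t2} grows very rapidly with $j$. We make no claim about practical running times. We also do not decide whether the limit superior can be replaced by a limit for the unmodified algorithm of \cite{WE}.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{l1}]
Gronwall's inequality applied to (\ref{cos}) bounds $p$. Then $\dot x$ and $\dot p$ are bounded, which gives (a). The equations for $\sigma$ and $\tau$ have the same right-hand sides outside a set of measure $d$. Gronwall's inequality, applied forward to $x$ and then backward to $p$, gives (b).

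For (c), put $\Delta=x_\tau-x_\sigma$. Then
\[
\dot\Delta=Df_\sigma(x_\sigma)\Delta+(f_\tau-f_\sigma)(x_\sigma)+\mathcal E,\qquad|\mathcal E|\le C|\Delta|^2+C|\Delta|{\bf 1}_{\{\sigma\ne\tau\}},
\]
so $\int|\mathcal E|\le Cd^2$. Integrating the derivative of $p_\sigma^T\Delta$, which vanishes at both endpoints, gives
\[
\int_0^1\nabla L(x_\sigma)^T\Delta\,ds=\int_0^1D_{\sigma,s,\tau(s)}\,ds+O(d^2).
\]
The left side equals $J(\tau)-J(\sigma)+O(d^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Put $z=(x,p)$ and $Z_w(z)=(f_w(x),-Df_w(x)^Tp-\nabla L(x))$, so that $\dot z_\sigma=Z_{\sigma(t)}(z_\sigma)$. On the convex set $X\times\{|p|\le C\}$, both $Z_w$ and $DZ_w$ are bounded by $C$, and $DZ_w$ is $\nu$-H\"older with constant $C$. Also $g_\sigma=\mathcal G(z_\sigma)$, where $\mathcal G(z)_w=p^T(f_w-f_1)(x)$ has bounded first and second derivatives.

The matrix $\mathcal A_\sigma(t)=DZ_{\sigma(t)}(z_\sigma(t))$ is block lower triangular, with diagonal blocks $Df_\sigma$ and $-Df_\sigma^T$. Hence $\dot Y=\mathcal A_\sigma Y$ has the solution
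\[
Y_\sigma=\begin{pmatrix}\Phi&0\\ \Upsilon&\Phi^{-T}\end{pmatrix},\qquad\Phi(0)=I,\quad\Upsilon(1)=0,
\qquad
Y_\sigma^{-1}=\begin{pmatrix}\Phi^{-1}&0\\ -\Phi^T\Upsilon\Phi^{-1}&\Phi^T\end{pmatrix}.
\]
It is found by solving for $\Phi$ forward and then for $\Upsilon$ backward. By Gronwall's inequality, $Y_\sigma$ and $Y_\sigma^{-1}$ are bounded by $C$. Lemma \ref{l1}(b) gives $\int|\mathcal A_\sigma-\mathcal A_\tau|\le Cd^\nu$, and therefore
\begin{equation}\label{Y}
|Y_\sigma-Y_\tau|+|Y_\sigma^{-1}-Y_\tau^{-1}|\le Cd^\nu .
\end{equation}

The difference $\Delta=z_\tau-z_\sigma$ satisfies $\dot\Delta=\mathcal A_\sigma\Delta+(Z_\tau-Z_\sigma)(z_\sigma)+\mathcal E$, with $|\mathcal E|\le Cd^{1+\nu}+Cd\,{\bf 1}_{\{\sigma\ne\tau\}}$. Its $x$-part vanishes at time $0$ and its $p$-part at time $1$. Consequently the first block of $Y_\sigma^{-1}\Delta$ vanishes at $0$, and the second block vanishes at $1$. Let $\Pi(t,s)={\rm diag}(I,0)$ for $s<t$, and $\Pi(t,s)={\rm diag}(0,-I)$ for $s\ge t$. Variation of constants gives
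\[
\Delta(t)=Y_\sigma(t)\int_0^1\Pi(t,s)Y_\sigma(s)^{-1}(Z_{\tau(s)}-Z_{\sigma(s)})(z_\sigma(s))\,ds+O(d^{1+\nu}).
\]
Since $g_\tau-g_\sigma=D\mathcal G(z_\sigma)\Delta+O(d^2)$, equation (\ref{lin}) holds with
\[
G_\sigma(t,s,w)=D\mathcal G(z_\sigma(t))\,Y_\sigma(t)\,\Pi(t,s)\,Y_\sigma(s)^{-1}(Z_w-Z_1)(z_\sigma(s)).
\]

On either side of $t$ only the last two factors depend on $s$. The derivative of their product is
\[
Y_\sigma(s)^{-1}\big[(DZ_w-DZ_1)Z_{\sigma(s)}-DZ_{\sigma(s)}(Z_w-Z_1)\big](z_\sigma(s)).
\]
This is bounded by $C$, which gives the Lipschitz property. Where $\sigma(s)=\tau(s)$, replacing $\sigma$ by $\tau$ changes it by at most $Cd^\nu$, by (\ref{Y}) and Lemma \ref{l1}(b). The factor $D\mathcal G(z_\sigma(t))Y_\sigma(t)$ also changes by at most $Cd^\nu$. This proves (\ref{mix}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
We may assume that $r$ is smaller than a suitable positive constant, since otherwise $c=0$ will do. Append the running cost to the state. In this proof $x$ and $f_w$ denote the enlarged state and vector fields, so that $J$ is the last coordinate of $x(1)$.

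Define fields indexed by words through $f_{w\bw}=Df_\bw\,f_w$. For $|\bw|\le P^2$, the field $f_\bw$ and its derivatives up to order $P$ are bounded by $C$. For $|\bw|=P^2+1$, the field itself is bounded by $C$. Write $x_\tau^i=x_\tau(i/k)$. Repeated use of the fundamental theorem of calculus on $T_i$ gives
\[
x_\tau^{i+1}=x_\tau^i+\sum_{1\le|\bw|\le P^2}S_i^\bw(\tau)f_\bw(x_\tau^i)+O(k^{-P^2-1}).
\]
The remainder is $O(r^P/k)$, by the choice of $k$. Also $\sum_\bw S_i^\bw(\tau)\le\sum_{l\ge1}k^{-l}/l!\le2/k$.

Put $\Delta_i=x_\tau^i-x_\sigma^i$ and $\zeta_i^\bw=S_i^\bw(\tau)-S_i^\bw(\sigma)$. Then $|\Delta_i|\le Cr$. Since $|\zeta_i^\bw|$ is at most $|\bw|$ times the measure of $T_i\cap\{\sigma\ne\tau\}$, we also have $\|\zeta\|_1\le Cr$. Let $\mathcal T_{i,\bw}(u)$ be the Taylor polynomial of degree $P-1$ of $u\mapsto f_\bw(x_\sigma^i+u)$. As $X$ is convex, $f_\bw(x^i_\tau)=\mathcal T_{i,\bw}(\Delta_i)+O(r^P)$. Thus $\Delta_i$ satisfies, up to an error $O(r^P/k)$ per step, the recursion
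\begin{equation}\label{rec}
u_0=0,\qquad u_{i+1}=u_i+\sum_\bw\big[(S_i^\bw(\sigma)+\zeta_i^\bw)\,\mathcal T_{i,\bw}(u_i)-S_i^\bw(\sigma)\,\mathcal T_{i,\bw}(0)\big].
\end{equation}

Now regard $\zeta$ in (\ref{rec}) as a free complex vector. Complexification multiplies the norm of an $l$-linear map by at most $2^l$. So the polynomials $\mathcal T_{i,\bw}$ are bounded and Lipschitz on the complex unit ball, with constant $C$. As long as $|u_i|\le1$,
\[
|u_{i+1}|\le(1+C/k)|u_i|+C\|\zeta_i\|_1 .
\]
By induction there is a constant $c_1>0$ such that all $|u_i|\le1$ whenever $\|\zeta\|_1\le c_1$.

The last coordinate $\Xi(\zeta)$ of $u_k$ is therefore a polynomial bounded by $1$ on this $\ell^1$ ball. Cauchy's estimate along complex lines shows that $\Xi$ differs from its Taylor polynomial of degree $P-1$ by at most $2(\|\zeta\|_1/c_1)^P$ when $\|\zeta\|_1\le c_1/2$. Each monomial of that Taylor polynomial involves fewer than $P$ variables. Cauchy's estimate on a polydisc of radius $c_1/P$ in those variables bounds its coefficient by $C$.

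Finally, take the real vector $\zeta$ determined by $\tau$. Then $S_i^\bw(\sigma)+\zeta_i^\bw=S_i^\bw(\tau)$, so each step of (\ref{rec}) is $(1+C/k)$-Lipschitz on the unit ball. Hence $|\Delta_k-u_k|\le Cr^P$, and $J(\tau)=J(\sigma)+\Xi(\zeta)+O(r^P)$. Let $c$ be the coefficient vector of $J(\sigma)$ plus the Taylor polynomial of $\Xi$. This vector has the required properties.
\end{proof}

\end{document}
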